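# Ruling Out Fallback in Number Parsing Without Checking Every Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mushtak and Lemire (2023) proved that a widely used number parser never needs its fallback for 64-bit floating-point numbers. Their proof expands one continued fraction per decimal exponent, so its cost is exponential in the width of the exponent field. We ask whether every exponent must be examined, and show that it need not be when the table of powers is wide enough.

Let the exponents range over $[-Q,Q]$, let $L$ be the total number of significand bits read and produced, and let the table entries have $W$ bits. If $W\ge(1+\varepsilon)L$ and $Q\le 2^{\varepsilon L}$, with $0<\varepsilon\le1$, we find all exponents that trigger the check in time $Q^{1-c\varepsilon^2}$. If $L=O(\log Q)$ and $W\ge Ch^2(L+\log_2Q)$ for a fixed integer $h\ge1$, we find them in time $Q^{1/h}$. Here $c,C>0$ are absolute constants, and the times omit factors polynomial in $W$. Both algorithms are deterministic and use no heuristic assumption. The gains are asymptotic and do not help for 64-bit numbers.

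## 1 Introduction

Fast parsers convert a decimal number to binary with a table lookup and a short multiplication [1]. They shift the decimal significand to obtain an integer $v\in[2^{n-1},2^n)$, multiply it by a table entry $T[q]$ selected by the decimal exponent $q$, and keep the leading $b\ge2$ bits. We call $T$ a *table of width $W$* if, for every $q$,
$$T[q]\in[2^{W-1},2^W)\quad\text{and}\quad |T[q]-10^q2^{-k}|\le1\ \text{ for some integer }k.$$
The error in $T[q]$ might carry into the retained bits. The parser therefore checks whether
$$(T[q]\times v)\bmod 2^{a}\ \ge\ 2^{a}-2^n,\qquad a=W+n-b. \tag{1}$$
If so, it calls a slow fallback, except for a few small exponents that it handles separately. We say that $q$ *triggers the check* if (1) holds for some $v$.

Mushtak and Lemire [2] showed that the fallback is never called for Lemire's table, where $n=64$, $b=55$ and $W=128$. They reduce $2^{63}$ significands to a few convergents, and repeat the computation for each of the 651 exponents. The exponents are thus the only part of the input that is still enumerated. With a 64-bit exponent field, we could generate entries on demand, but we could not examine them all.

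Throughout, $|q|\le Q=2^\ell$ with $\ell\ge1$, $L=n+b$, and $W>L$. Time is counted in bit operations, up to a fixed polynomial in $W+\ell$. A random entry would satisfy (1) for about $2^{L-W-1}$ significands on average. Hence we expect the fallback to disappear near the width $W=L+\ell$. The table of [2] is at this threshold: $119+9=128$.

We show that the exponents can be ruled out in large groups, following Algorithm 1. Table 1 summarizes the results. At the threshold width, we save a power of $Q$ whenever $\ell$ is a fixed fraction of $L$. In the same setting, widening the table by a constant factor brings the time below any prescribed power of $Q$.

| Method | Width | Time |
|---|---|---|
| One test per exponent [2–8] | any | $Q$ |
| Proposition 1 | $W\ge L+\ell$, where $\ell=\varepsilon L\le L$ | $Q^{1-c\varepsilon^2}$ |
| Proposition 2 | $W\ge Ch^2(L+\ell)$ | $Q^{1/h}+2^{C\sqrt{L+\ell}}$ |
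| Linear forms in logarithms [9] | $W\ge CL\ell$ | no search |

**Table 1.** Cost of finding all exponents that trigger the check.

> **Algorithm 1.** Finding the exponents that trigger the check.
> 1. Divide the exponents into groups in which $10^q$ has nearly the same leading bits.
> 2. For each group, compute one auxiliary polynomial by lattice reduction.
> 3. Extract from this polynomial a short list of candidate exponents.
> 4. Read $T[q]$ for the candidates only, and test (1).

Our constants are effective but poor, and we have not implemented the algorithms. For the IEEE formats, testing each exponent remains the method to use.

## 2 Related Work

Paxson and Kahan [3], Hack [4], and Brisebarre et al. [5] compute difficult cases of radix conversion or comparison with Euclid-like algorithms. Adams [6], Lemire [7] and Cox [8] validate truncated multipliers in related ways. All of them treat one exponent at a time. At the other extreme, the theorem of Baker and Wüstholz [9] implies that if $W\ge CL\ell$, then only exponents with $|q|\le L$ can trigger the check. We know of no earlier method that works at smaller widths and saves a power of $Q$ when $Q\le2^L$.

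Lattice methods for finding points near a curve are due to Coppersmith [10], Elkies [11], and Stehlé, Lefèvre and Zimmermann [12]. Stehlé [13] and Brisebarre and Hanrot [14] trade extra precision for speed when searching for hard-to-round cases of elementary functions. The algorithms in [12–14] compute two polynomials and assume that they are coprime. We compute a single polynomial and prove that it suffices.

Grouping inputs into arithmetic progressions on which a periodic function varies slowly is an idea of Hanrot et al. [15]. Fang [16] uses blocks derived from convergents in a certified search concerning the leading digits of powers. Our auxiliary polynomials follow classical constructions: Thue's Wronskian in Section 4, and Schneider's method and the work of Bombieri and Pila [17] in Section 5.

## 3 Logarithms and Lattices

Let $\delta=2^{4-W}$. We call an exponent $q\in[-Q,Q]$ *hard* if there are integers $k$, $m\in[2^{b-2},2^b]$ and $v\in[2^{n-1},2^n]$ such that
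$$|q\ln10-k\ln2-\ln(m/v)|\le\delta .$$
This notion does not depend on how the table is rounded.

**Lemma 1.** *An exponent that triggers the check is hard.*

*Proof.* Suppose that (1) holds, and let $m=1+\lfloor T[q]v/2^a\rfloor$. Then $2^{b-2}<m\le2^b$ and $1\le 2^am-T[q]v\le2^n$. If $|T[q]-10^q2^{-k}|\le1$, we get $|2^am-10^q2^{-k}v|\le2^{n+1}$. Dividing by $2^am\ge2^{W+n-2}$ gives
$$|1-10^q2^{-k-a}v/m|\le2^{3-W}\le1/2.$$
The claim follows because $|\ln(1+z)|\le2|z|$ for $|z|\le1/2$. ∎

For a given $q$, deciding whether (1) has a solution is an integer program in the two variables $m$ and $v$, which takes polynomial time [18]. Thus it is enough to compute a short list containing every hard exponent. We use two known theorems. The first is a special case of a theorem of Baker [19, Theorem 3.1], since $1,\ln2,\ln10$ are linearly independent over $\mathbb Q$.

**Theorem 1.** *There is an effectively computable integer $\mu\ge1$ with the following property. If $A\ge2$, and $a_0,a_1,a_2$ are integers of absolute value at most $A$, not all zero, then $|a_0+a_1\ln2+a_2\ln10|\ge A^{-\mu}$.*

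The second follows from Collins's cylindrical decomposition [20].

**Theorem 2.** *Consider a system of polynomial equations and inequalities with rational coefficients in at most three real variables. We can compute, to within $1/8$ in each coordinate, a finite set of points meeting every connected component of its solution set. The time is polynomial in the number, degrees and bit sizes of the polynomials.*

We call these points *sample points*. Lattice reduction enters through the next lemma.

**Lemma 2.** *Let $U$ be an invertible rational $d\times d$ matrix and $V$ a rational $d'\times d$ matrix. Suppose that each row of $VU^{-1}$ has Euclidean norm at most $\Theta-1$. In polynomial time we can find a nonzero $\mathbf c\in\mathbb Z^d$ with*
$$\|(U\mathbf c,V\mathbf c)\|\le2^{d/4}\big(|\det U|\,\Theta^{d'}\big)^{1/d}.$$

*Proof.* Put $X=VU^{-1}$. The lattice of vectors $(U\mathbf c,V\mathbf c)$ has squared determinant
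$$(\det U)^2\det(I+X^{\mathsf T}X)=(\det U)^2\det(I+XX^{\mathsf T}).$$
By Hadamard's inequality, this is at most $(\det U)^2\Theta^{2d'}$. The LLL algorithm [21] returns a nonzero vector of length at most $2^{d/4}$ times the $d$-th root of the lattice determinant. ∎

All constants implied by $O(\cdot)$ below are absolute.

## 4 Skipping Exponents With Narrow Tables

Let $t\le L$ be a positive multiple of 4 such that $W\ge L+t$. Decreasing $W$ only adds hard exponents, so we take $\delta=2^{4-L-t}$. Put
$$\varepsilon=t/L,\quad u=\min(\ell,t),\quad M=2^b,\quad N=2^n,\quad K=2^{t/4}N.$$
We assume that $\varepsilon^2u$ exceeds a large absolute constant. Otherwise, we simply list all exponents. Define
$$w=\Big\lfloor\frac u{8\mu}\Big\rfloor,\quad g=\Big\lfloor\frac{\varepsilon^2w}{1600}\Big\rfloor-1,\quad J=2^g,\quad d'=\Big\lceil\frac{2L}w\Big\rceil,\quad D=\Big\lceil\frac{32Ld'}t\Big\rceil .$$
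We have $1\le g<w$, $d'\le D$ and $D+1\le98L^2/(tw)$. Hence
$$(g+1)(D+1)\le t/16,\qquad Ld'/(D+1)\le t/32. \tag{2}$$

By Dirichlet's theorem, there are integers $s\in[1,4^w]$ and $k'$ such that $|s\ln10-k'\ln2|\le4^{-w}\ln2$. By trying each $s$ with approximate logarithms, we find a pair for which $\eta=s\ln10-k'\ln2$ satisfies $|\eta|\le4^{-w}$. Since $|k'|\le4^{w+1}$, Theorem 1 gives $|\eta|\ge4^{-\mu}2^{-t/4}$. Because $sJ\le Q$, we can cover all exponents by $O(Q/J)$ blocks of the form $\{q_0+js:|j|\le J\}$.

Suppose that $q_0+js$ is hard, with witnesses $k,m,v$. The number $\alpha=10^{q_0}2^{jk'-k}$ satisfies $|\ln(\alpha e^{\eta j}v/m)|\le\delta$. It is therefore within a factor 8 of $M/N$. This leaves $O(1)$ possibilities for $\alpha$ in each block, and we try them all.

We replace $\alpha$ and $\eta$ by rational approximations with $O(L)$ bits, and write $f(x)=\alpha e^{\eta x}$. We may then assume that
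$$\frac M{32N}\le\alpha\le\frac{32M}N,\qquad J|\eta|\le2^{-w},\qquad \frac1{|\eta|}=O(2^{t/4}),$$
and our task is to find the integers $|j|\le J$ for which some admissible $m,v$ satisfy
$$|\ln(f(j)v/m)|\le2\delta. \tag{3}$$

**Lemma 3.** *In polynomial time we can find nonzero $A,B\in\mathbb Z[x]$ of degree at most $D$ such that $|A(x)|\le K$ and $|f(x)A(x)-B(x)|\le1/(4N)$ on $[-J,J]$.*

*Proof.* Let $A_i,B_i$ be the unknown coefficients, and write $fA-B=\sum_iR_i(x/J)^i$. With $B_i=0$ for $i>D$, we have
$$R_i=\alpha\sum_{l\le\min(i,D)}A_lJ^l\frac{(\eta J)^{i-l}}{(i-l)!}-B_iJ^i .$$
We apply Lemma 2 with $d=2(D+1)$. The rows of $U$ are the linear forms $A_iJ^i/K$ and $NR_i$ for $0\le i\le D$. This system is triangular, and
$$|\det U|=J^{D(D+1)}2^{-t(D+1)/4}.$$
The rows of $V$ are the forms $NR_i$ for $D<i\le D+d'$. Each is a combination of the forms $A_lJ^l/K$, with coefficients whose absolute values sum to at most $N\alpha K\le2^{2L}-1$. So we may take $\Theta=2^{2L}$. By (2), we obtain a vector of length
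$$\lambda\le2^{(D+1)/2}J^{D/2}\,2^{-t/8}\,2^{Ld'/(D+1)}\le2^{-t/16}.$$

The remaining coefficients satisfy
$$\sum_{i>D+d'}N|R_i|\le(D+1)\lambda\,2^{2L}2^{-wd'}\le(D+1)\lambda.$$
On $[-J,J]$ we thus have $|A|\le(D+1)\lambda K$ and $N|fA-B|\le3(D+1)\lambda$. Since $D+1\le t/16$ and $t$ is large, both stated bounds hold.

If $A=0$, then $|NR_i|=NJ^i|B_i|\le\lambda<1$ forces $B=0$, which is impossible. If $B=0$, let $A_l$ be the first nonzero coefficient of $A$. Then $|NR_l|\ge N\alpha\ge1/8>\lambda$, which is also impossible. ∎

Let $\tilde f$ be a Taylor polynomial of $f$, of degree $O(L)$, such that $|\tilde f/f-1|\le\delta$ on $[-J,J]$. We call an integer $|j|\le J$ a *candidate* if
$$|B(j)-\tilde f(j)A(j)|\le4\delta\,\tilde f(j)\,|A(j)|. \tag{4}$$

**Lemma 4.** *Every $j$ satisfying (3) is a candidate, and there are at most $20D+1$ candidates.*

*Proof.* If (3) holds, then $|vf(j)-m|\le4\delta M$. The integer
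$$mA(j)-vB(j)=v\big(f(j)A(j)-B(j)\big)-A(j)\big(vf(j)-m\big)$$
has absolute value at most $1/4+4\delta MK=1/4+64\cdot2^{-3t/4}<1$. So it is zero. Hence $B(j)=(m/v)A(j)$, and (4) follows from (3).

To count the candidates, consider $\psi=\ln|B/(fA)|$. A candidate with $A(j)\ne0$ satisfies $|\psi(j)|\le6\delta$. We have
$$\psi'=\frac{\Omega}{AB},\qquad \Omega=AB'-A'B-\eta AB .$$
The polynomial $\Omega$ has the same degree as $AB$. Its leading coefficient is a nonzero integer multiple of $\eta$. Thus $|\Omega(x)|\ge|\eta|$ whenever $x$ is at distance at least 1 from all its complex roots.

Set aside the integers at distance less than 2 from a complex root of $AB\Omega$. There are at most $16D$ of them. The real roots of $AB\Omega$ cut $[-J,J]$ into at most $4D+1$ intervals, on each of which $\psi$ is monotone. Suppose that one interval contains two remaining candidates $j<j'$. By Lemma 3, $|AB|=O(K^2M/N)=O(2^{t/2}MN)$. Therefore
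$$|\psi(j')-\psi(j)|\ge|\psi(j+1)-\psi(j)|\ge\frac{|\eta|}{\max_{[-J,J]}|AB|}\ge c_1\,2^{t/4}\delta$$
for an absolute constant $c_1>0$. This exceeds $12\delta$ because $t$ is large, a contradiction. ∎

After squaring, (4) is a polynomial inequality in one variable. By isolating real roots, we list its integer solutions in polynomial time. The total time is $O(Q/J)$ times a polynomial, and $g$ is at least a constant multiple of $\varepsilon^2u$. Given a real $\varepsilon$, we round $\varepsilon L$ down to a multiple of 4 to obtain $t$, which only changes the constant. This establishes our first result.

**Proposition 1.** *There is an absolute constant $c>0$ such that the following holds. Let $0<\varepsilon\le1$ and $W\ge(1+\varepsilon)L$. A deterministic algorithm computes a list containing all hard exponents, and finds all exponents that trigger the check for a given table, in time*
$$Q\cdot2^{-c\varepsilon^2\min(\ell,\,\varepsilon L)}\cdot(W+\ell)^{O(1)}.$$
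*If $Q\le2^{\varepsilon L}$, the time is $Q^{1-c\varepsilon^2}W^{O(1)}$.*

## 5 Skipping Exponents With Wide Tables

A progression with a small step $\eta$ holds few exponents. To go further, we treat at once all exponents for which $10^q$ has given leading bits.

Let $H=L+\ell$, and let $h\ge1$ be an integer. We assume $W\ge Ch^2H$, where $C$ is a large absolute constant to be chosen last. Put
$$\kappa=14\mu+15,\qquad\gamma=32(\kappa+12)^2,\qquad r=\max\big(\lceil\ell/h\rceil,\lceil2\gamma\sqrt H\rceil\big).$$
We aim for time $2^rW^{O(1)}$. If $r\ge\ell$, we list all exponents. Otherwise we replace $h$ by $\lceil\ell/r\rceil\le h$, keeping the value of $r$. We then have
$$\ell/h\le r<\ell,\qquad\gamma^2h^2H\le\ell^2. \tag{5}$$
Define
$$\rho=2^{-r},\qquad D_2=\gamma h,\qquad\beta=D_2H,\qquad D_1=\lfloor\beta/\ell\rfloor .$$

Given a hard exponent, we scale $m/v$ by a power of two and adjust $k$. This yields a *hard point* $z=(q,k,y)$, where $y\in[1,2)$ is a fraction whose denominator $v$ is at most $2^H$. Writing $x=q\ln10-k\ln2$, we have
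$$|x|\le1,\qquad|k|\le5Q,\qquad|y-e^x|\le4\delta .$$
The *strip* of $x_0$ consists of the hard points with $|x-x_0|\le\rho$. We let $x_0$ run over the $2^{r+1}+1$ multiples of $\rho$ in $[-1,1]$. It remains to handle one strip in polynomial time.

We need to measure polynomials. For a nonzero $P\in\mathbb Z[X_1,X_2,Y]$ with partial degrees $d_1,d_2,d_3$, let
$$\sigma(P)=\log_2\mathcal M(P)+(\ell+6)(d_1+d_2)+(H+6)d_3,$$
where $\mathcal M$ is the Mahler measure. This measure is multiplicative and at least 1, and it satisfies $\mathcal M(P)\le\|P\|_1\le2^{d_1+d_2+d_3}\mathcal M(P)$ [22]. Thus $\sigma$ is nonnegative and $\sigma(P_1P_2)=\sigma(P_1)+\sigma(P_2)$.

A *divided derivative* of $P$ is a partial derivative of order $(i_1,i_2,i_3)$, possibly zero, divided by $i_1!\,i_2!\,i_3!$. It has integer coefficients, and its norm $\|\cdot\|_1$ is at most $2^{d_1+d_2+d_3}\|P\|_1$. Let $\mathcal D$ be the complex polydisc $|X_1|,|X_2|\le16Q$, $|Y|\le16$. We obtain the following bounds.

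> (∗) Every divided derivative of $P$ is at most $2^{\sigma(P)}$ in absolute value on $\mathcal D$. Its value at a hard point is an integer of absolute value at most $2^{\sigma(P)}$, divided by $v^{d_3}\le2^{\sigma(P)}$.

**Lemma 5.** *In polynomial time we can find a nonzero $P\in\mathbb Z[X_1,X_2,Y]$, of partial degrees less than $D_1,D_1,D_2$ and with $\sigma(P)\le7\beta$, such that*
$$F(X_1,\xi)=P\Big(X_1,\ \frac{X_1\ln10-x_0-\xi}{\ln2},\ e^{x_0+\xi}\Big)$$
*satisfies $|F|\le2^{-\kappa\beta}$ for all complex $|X_1|\le2Q$ and $|\xi|\le2\rho$.*

*Proof.* There are $d=D_1^2D_2$ unknown coefficients, and $d\le\beta$ by (5). Expand
$$F=\sum_{i<2D_1}\sum_{j\ge0}F_{ij}\,(X_1/2Q)^i\,\xi^j .$$
For $|X_1|\le2Q$ and $|\xi|\le1$, the argument of $P$ lies in $\mathcal D$. Each monomial is at most $2^{3\beta}$ there. By Cauchy's inequalities, each $F_{ij}$ is a real linear form in the unknowns with coefficients at most $2^{3\beta}$ in absolute value.

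Let $I=\lceil(\kappa+8)\beta/(r-1)\rceil$. In Lemma 2, take $U$ to be the identity. For the rows of $V$, take integer forms whose coefficients are within 1 of those of $2^{(\kappa+8)\beta}F_{ij}$, for $i<2D_1$ and $j<I$. We may take $\Theta=2^{(\kappa+12)\beta}$. Since $I\le4(\kappa+8)\beta/r$ and $D_1\ge\beta/(2\ell)$, the number $d'=2D_1I$ of rows satisfies
$$\frac{d'}d\le\frac{16(\kappa+8)\ell}{rD_2}\le\frac{16(\kappa+8)}\gamma\le\frac1{2(\kappa+12)} .$$
We therefore get a vector of length at most $2^{\beta/4+\beta/2}\le2^\beta$.

The coefficients of $P$ are at most $2^\beta$ in absolute value, so $\sigma(P)\le2\beta+3\beta+2\beta$. For $j<I$ we have
$$|F_{ij}|\le(d+1)2^\beta2^{-(\kappa+8)\beta}\le2^{-(\kappa+6)\beta},$$
and for all $j$ we have $|F_{ij}|\le2^{5\beta}$. On the stated domain, it follows that
$$|F|\le4D_1\big(2^{-(\kappa+6)\beta}+2^{5\beta-(r-1)I}\big)\le2^{-\kappa\beta}.\qquad∎$$

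One equation does not determine a point in three dimensions. The next lemma supplies a second equation without further lattice reduction. The reason is that a nonzero rational gradient cannot be too nearly normal to the surface $Y=10^{X_1}2^{-X_2}$.

**Lemma 6.** *Let $z$ be a hard point in the strip. Either two distinct irreducible factors of $P$ vanish at $z$, or some irreducible factor vanishes at $z$ together with its gradient.*

*Proof.* For complex $|\zeta|\le\rho/3$, consider
$$\varphi_1(\zeta)=P(q+\zeta,\,k,\,y10^{\zeta}),\qquad\varphi_2(\zeta)=P(q,\,k+\zeta,\,y2^{-\zeta}).$$
Replacing $y$ by $e^x$ turns these into values of $F$ on the domain of Lemma 5. By (∗), this replacement changes them by at most $8\delta\,2^{7\beta}$. For $C$ large enough, we deduce that
$$|\varphi_1(\zeta)|,\ |\varphi_2(\zeta)|\le2^{1-\kappa\beta}. \tag{6}$$
By (∗), a nonzero value $P(z)$ would be at least $2^{-7\beta}$ in absolute value. Taking $\zeta=0$ shows that $P(z)=0$.

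If the lemma fails, then $P=P_1^\nu P_2$, where $\nu\ge1$, $P_1(z)=0$, $\nabla P_1(z)\ne0$ and $P_2(z)\ne0$. Write $\sigma_1=\sigma(P_1)$, and note that $\sigma_1\ge\ell+6$. The derivatives of $P_1$ along the two curves at $\zeta=0$ are
$$\partial_1P_1(z)+y\,\partial_YP_1(z)\ln10\qquad\text{and}\qquad\partial_2P_1(z)-y\,\partial_YP_1(z)\ln2 .$$
After multiplication by $v^{\deg_YP_1}\le2^{\sigma_1}$, they are linear forms in $1,\ln2,\ln10$ with integer coefficients of absolute value at most $2^{\sigma_1+1}$. At least one form is nontrivial. By Theorem 1, the corresponding derivative is at least $2^{-(2\mu+1)\sigma_1}$ in absolute value.

The coefficient of $\zeta^\nu$ in the corresponding $\varphi_i$ is the $\nu$-th power of this derivative times $P_2(z)$. As $\nu\sigma_1+\sigma(P_2)\le7\beta$, its absolute value is at least $2^{-7(2\mu+1)\beta}$.

On the other hand, $(r+2)\nu\le\nu\sigma_1\le7\beta$. By (6) and Cauchy's inequality, the same coefficient is at most $2^{1-\kappa\beta}(3/\rho)^\nu\le2^{1-(\kappa-7)\beta}$. Since $\kappa-7=7(2\mu+1)+1$ and $\beta>1$, the two bounds are contradictory. ∎

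We factor $P$ in polynomial time [23]. We then form all pairs $(S,S_1)$ such that:

- $S$ is a nonconstant irreducible factor of $P$;
- $S_1$ is another such factor, not proportional to $S$, or a nonzero first partial derivative of $S$;
- either $S$ involves $Y$, or neither polynomial does.

In each pair, $S$ does not divide $S_1$. By Lemma 6, each hard point of the strip is a common zero of some pair.

**Lemma 7.** *Given such a pair, we can compute in polynomial time a list containing the exponent of every hard point at which $S$ and $S_1$ vanish.*

*Proof.* If neither polynomial involves $Y$, they have finitely many common zeros in the plane. Each real common zero is a connected component, so Theorem 2 finds it. We list the integer nearest to the computed first coordinate.

Now suppose that $S$ involves $Y$. Its coefficients as a polynomial in $Y$ have no common factor, so they too have finitely many common zeros. We list these in the same way. It remains to find the hard points $z=(q,k,y)$ for which $S(q,k,Y)$ is not the zero polynomial.

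Let $G\in\mathbb Z[X_1,X_2]$ be the resultant of $S$ and $S_1$ with respect to $Y$, or let $G=S_1$ if $S_1$ does not involve $Y$. Then $G\ne0$ and $G(q,k)=0$. The resultant is a determinant of order less than $2D_2$. Its entries have partial degrees less than $D_1$ and norms $2^{O(\beta)}$. Hence $\sigma(G)=O(D_2\beta)=O(h^2H)$.

Some divided derivative $G^*$ of $G$ vanishes at $(q,k)$ and has a nonzero gradient there. Likewise, some divided derivative $S^*$ of $S$ with respect to $Y$ satisfies $S^*(z)=0$ and $\partial_YS^*(z)\ne0$. There are polynomially many choices of $(G^*,S^*)$, and we try them all.

Choose rational $\lambda_1,\lambda_2$ within $\delta/(1000Q)$ of $\ln10,\ln2$. Let $\Pi$ be the polygon $|X_1|\le Q$, $|\lambda_1X_1-\lambda_2X_2|\le2$. Evaluating a Taylor polynomial of the exponential, of degree $O(W)$, at $\lambda_1X_1-\lambda_2X_2$ gives a rational polynomial $E$ with $|E-10^{X_1}2^{-X_2}|\le\delta$ on $\Pi$. We compute sample points of
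$$Z=\{(X_1,X_2,Y)\in\Pi\times\mathbb R:\ G^*=S^*=0,\ |Y-E|\le5\delta\},$$
and list the integers nearest to their computed first coordinates. For the right choice of $(G^*,S^*)$ we have $z\in Z$. We show that the component of $Z$ containing $z$ is tiny, so that $q$ is listed.

Consider the map $\Phi=(G^*,\ S^*,\ Y-10^{X_1}2^{-X_2})$. On $Z$ we have $\|\Phi\|\le6\delta$. By (∗), the first and second partial derivatives of $\Phi$ are bounded by $2^{O(h^2H)}$ on the unit ball around $z$.

Let $\tau=\nabla G^*(z)\times\nabla S^*(z)$. This vector is nonzero, because $\nabla G^*(z)$ is nonzero with third coordinate zero, while $\partial_YS^*(z)\ne0$. The Jacobian determinant of $\Phi$ at $z$ differs by at most $\delta\,2^{O(h^2H)}$ from
$$\tau_3+y\tau_2\ln2-y\tau_1\ln10 .$$
By (∗), the rational coefficients of this nontrivial form have a common denominator and numerators of size $2^{O(h^2H)}$. By Theorem 1, the form is at least $2^{-O(h^2H)}$ in absolute value.

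None of these implied constants depends on $C$. So there is a number $\Gamma=O(h^2H)$, with $\Gamma\ge5$ and independent of $C$, such that for all large $C$:

- the first and second partial derivatives of $\Phi$ are at most $2^\Gamma$ on the unit ball around $z$;
- the Jacobian determinant at $z$ is at least $2^{-\Gamma}$ in absolute value.

The inverse Jacobian matrix then has operator norm at most $6\cdot2^{3\Gamma}$. If $\|z'-z\|=2^{-5\Gamma}$, Taylor's formula gives
$$\|\Phi(z')-\Phi(z)\|\ge\tfrac16\,2^{-8\Gamma}-3\cdot2^{-9\Gamma}\ge2^{-9\Gamma}.$$
We choose $C$ so large that $12\delta<2^{-9\Gamma}$. Then $Z$ does not meet the sphere of radius $2^{-5\Gamma}$ around $z$. The component of $z$ lies inside this sphere, and so does its sample point. The computed first coordinate therefore rounds to $q$. ∎

Each of the $2^{r+1}+1$ strips takes polynomial time. Together with Lemma 1 and the final test of Section 3, this establishes our second result.

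**Proposition 2.** *There is an absolute constant $C$ such that the following holds. Let $h\ge1$ be an integer and $W\ge Ch^2(L+\ell)$. A deterministic algorithm computes a list containing all hard exponents, and finds all exponents that trigger the check for a given table, in time*
$$\big(Q^{1/h}+2^{C\sqrt{L+\ell}}\big)\,W^{O(1)}.$$
*In particular, if $h$ is fixed and $L=o(\ell^2)$, the time is $Q^{1/h}W^{O(1)}$ for large $Q$.*

When $L=O(\ell)$, linear forms in logarithms alone rule out the fallback at a width of order $\ell^2$. Proposition 2 decides the question at a width of order $\ell$, in time bounded by any prescribed power of $Q$. The width pays only a constant factor, which depends on that power.

## References

1. D. Lemire. Number parsing at a gigabyte per second. *Softw. Pract. Exp.* 51 (2021).
2. N. Mushtak, D. Lemire. Fast number parsing without fallback. *Softw. Pract. Exp.* 53 (2023).
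3. V. Paxson, W. Kahan. A program for testing IEEE decimal–binary conversion. Manuscript, 1991.
4. M. Hack. On intermediate precision required for correctly-rounding decimal-to-binary floating-point conversion. *Real Numbers and Computers* 6, 2004.
5. N. Brisebarre, C. Lauter, M. Mezzarobba, J.-M. Muller. Comparison between binary and decimal floating-point numbers. *IEEE Trans. Comput.* 65 (2016).
6. U. Adams. Ryū: fast float-to-string conversion. *PLDI*, 2018.
7. D. Lemire. Exact short products from truncated multipliers. arXiv:2303.14321.
8. R. Cox. Fast unrounded scaling: proof by Ivy. research.swtch.com/fp-proof, 2026.
9. A. Baker, G. Wüstholz. Logarithmic forms and group varieties. *J. Reine Angew. Math.* 442 (1993).
10. D. Coppersmith. Small solutions to polynomial equations, and low exponent RSA vulnerabilities. *J. Cryptology* 10 (1997).
11. N. D. Elkies. Rational points near curves and small nonzero $|x^3-y^2|$ via lattice reduction. *ANTS IV*, 2000.
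12. D. Stehlé, V. Lefèvre, P. Zimmermann. Searching worst cases of a one-variable function using lattice reduction. *IEEE Trans. Comput.* 54 (2005).
13. D. Stehlé. On the randomness of bits generated by sufficiently smooth functions. *ANTS VII*, 2006.
14. N. Brisebarre, G. Hanrot. Integer points close to a transcendental curve: an algorithmic approach. arXiv:2606.04858.
15. G. Hanrot, V. Lefèvre, D. Stehlé, P. Zimmermann. Worst cases of a periodic function for large arguments. *ARITH 18*, 2007.
16. Z. Fang. Self-referential leading digits of exponential sequences: arithmetic structure and certified search. arXiv:2607.23662.
17. E. Bombieri, J. Pila. The number of integral points on arcs and ovals. *Duke Math. J.* 59 (1989).
18. H. W. Lenstra. Integer programming with a fixed number of variables. *Math. Oper. Res.* 8 (1983).
19. A. Baker. *Transcendental Number Theory*. Cambridge University Press, 1975.
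20. G. E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. *LNCS* 33, 1975.
21. A. K. Lenstra, H. W. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.* 261 (1982).
22. K. Mahler. On some inequalities for polynomials in several variables. *J. London Math. Soc.* 37 (1962).
23. A. K. Lenstra. Factoring multivariate integral polynomials. *Theoret. Comput. Sci.* 34 (1984).
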